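\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Bd}{\overline{B}}
\newcommand{\Cd}{\overline{C}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bdhat}{\hat{\mathbf{d}}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\sel}{S_{\mathrm{sel}}}

\title{\LARGE \bf Periodic Tracking by Counting Dimensions: \\ A Short Proof of the $\Pi$-MPC Convergence Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model Predictive Control (MPC) can follow a periodic reference exactly even when its prediction model is wrong. Pabon et al.\ proved this for $\Pi$-MPC, which combines a linear model, a stable periodic disturbance observer, minimum-norm targets, and a linear quadratic regulator (LQR) terminal cost. Their theorem states that the tracking error vanishes if the MPC stays feasible, its constraints are eventually inactive, and the closed loop converges to a trajectory with the period of the reference. We give a shorter proof under the same hypotheses. A dimension count shows that the observer's output error vanishes, and an exact identity shows that the tracking error is a stable filter of that output error. Beyond elementary linear algebra, only the standard LQR theorem is used. If the convergence hypothesis is dropped and the others are kept, the argument bounds the asymptotic tracking error by the asymptotic change of the input and output from one period to the next.
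\end{abstract}

\section{Introduction}
Model Predictive Control (MPC) \cite{rawlings} chooses its inputs by simulating a model, so errors in that model usually reappear as tracking errors. For setpoints, offset-free MPC \cite{muske,pannocchia,maeder09} removes them by estimating a constant disturbance and including it in the predictions.

Pabon, K\"ohler, Alora, Eberhard, Carron, Zeilinger, and Pavone \cite{pabon} carried this design over to references of period $N$. Their scheme, $\Pi$-MPC, estimates one disturbance for each step of the period. Their main result \cite[Thm.~1]{pabon} concerns a linear prediction model and an unknown nonlinear plant. It guarantees zero asymptotic tracking error provided that the MPC stays feasible, its constraints are eventually inactive, and the closed loop converges to an $N$-periodic trajectory.

There is a simple reason why the plant does not matter. The disturbance has exactly as many free values per period as the measured output. When the observer is stable, the model can therefore reproduce \emph{any} $N$-periodic input and output. In the limit, the observer receives data from an exact model.

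\textbf{Statement of Contributions:} We turn this observation into a self-contained proof of \cite[Thm.~1]{pabon}.
\begin{enumerate}
\item For a stable observer whose input and output data converge to $N$-periodic signals, we show by a dimension count that the output error, or \emph{innovation}, vanishes (Prop.~\ref{prop:obs}).
\item Once the constraints are inactive, we write the tracking error as the output of a stable linear system driven only by the innovation. This completes the proof (Thm.~\ref{thm:main}).
\item As a by-product, we bound the asymptotic tracking error of closed loops that need not converge, still assuming feasibility and eventually inactive constraints (Thm.~\ref{thm:bound}).
\end{enumerate}

\textbf{Related Work:} The only earlier proof of the periodic theorem that we know is the one in \cite{pabon}, which follows the setpoint argument of \cite{maeder09}. It first quotes a result on periodic responses of stable systems. It then unrolls the observer over a period and inverts the controllability matrix formed by the cyclic shift and the disturbance gain. Invertibility requires a separate proposition based on the Hautus lemma. Finally, it subtracts two lifted steady-state systems and inverts a block-cyclic matrix. We replace the observer analysis by one injectivity argument and the lifted comparison by a one-step recursion. We also need no modal decomposition of the observer, as used for general signal generators in \cite{maeder10}.

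Both halves of our proof have precedents. For $N=1$, fitting a state and a disturbance to the measured steady state amounts to the usual rank condition of offset-free MPC \cite{pannocchia,maeder09}. Morari and Maeder \cite{morari} assume such a fit for nonlinear models. A steady-state version of our filter identity underlies the null-space conditions on the observer gain in \cite{pannocchia,maeder09}. Krupa, Zanon, and Bemporad \cite[Thm.~1]{krupa} deduce tracking of time-varying references from a vanishing innovation, which is also our order of argument. They assume that the model can reproduce the desired signals, that the innovation vanishes, and that the controller tolerates vanishing perturbations. Here the corresponding facts are derived from the design.

Other works establish closed-loop convergence instead of assuming it, for different controllers and under different hypotheses. Examples are \cite{kuntz} for setpoints and \cite{braendle} for linear plants. We do not address that question, nor the nonlinear variants discussed in \cite[Sec.~V]{pabon}.

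\textbf{Outline:} Sec.~\ref{sec:setup} fixes the setting. Sec.~\ref{sec:obs} treats the observer, and Sec.~\ref{sec:mpc} treats the controller and proves the theorem. Sec.~\ref{sec:bound} derives the error bound, and Sec.~\ref{sec:conclusion} concludes.

\section{Problem Setup}\label{sec:setup}
\textbf{Notation:} We write $(a,b,\dots)$ for a stacked column vector, $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\|x\|_Q^2=x^\top Qx$. On vectors with $N$ blocks of any common size, the cyclic shift and the selection of the first block are
\[
S(v_0,\dots,v_{N-1})=(v_1,\dots,v_{N-1},v_0),\qquad \sel v=v_0 .
\]
Block indices are read modulo $N$. All limits are for $t\to\infty$.

A matrix $M$ is \emph{Schur} if its eigenvalues lie in the open unit disk. In that case $c_M=\sum_{k\ge0}\|M^k\|$ is finite. If $v(t+1)=Mv(t)+w(t)$ for all large $t$, then iterating from an arbitrarily late starting time gives
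\begin{equation}\label{eq:schur}
\limsup\|v(t)\|\le c_M\limsup\|w(t)\| .
\end{equation}
In particular, $w(t)\to0$ implies $v(t)\to0$.

The plant is an unknown discrete-time system with input $u(t)\in\R^{n_u}$ and measured output $y(t)\in\R^{n_y}$, $t\ge0$. Its equations are never used. The controlled variable $z(t)=Hy(t)\in\R^{n_r}$ should follow a reference with $r(t+N)=r(t)$. Thus $\br(t)=(r(t),\dots,r(t+N-1))$ satisfies $\br(t+1)=S\br(t)$.

The controller uses a linear model $(A,B,C)$ with state $x\in\R^{n_x}$ and $(A,B)$ controllable. A disturbance $d\in\R^{n_y}$ enters the state equation through a matrix $\Bd$ and the output through a matrix $\Cd$. The state and input constraint sets are $\mathcal X$ and $\mathcal U$. The observer and controller described below, and the conditions placed on them, are those of \cite{pabon}.

\section{Periodic Disturbance Observer}\label{sec:obs}
The observer state is $\hat\xi=(\hat x,\bdhat)$, where $\bdhat=(\hat d_0,\dots,\hat d_{N-1})$ predicts the disturbance over the coming period. With
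\begin{gather*}
\cA=\begin{bmatrix}A&\Bd\sel\\0&S\end{bmatrix},\quad
\cB=\begin{bmatrix}B\\0\end{bmatrix},\quad
\cL=\begin{bmatrix}L_x\\L_d\end{bmatrix},\\
\cC=\begin{bmatrix}C&\Cd\sel\end{bmatrix},
\end{gather*}
the innovation $e$ and the update are
\begin{equation}\label{eq:obs}
\begin{split}
e(t)&=\cC\hat\xi(t)-y(t),\\
\hat\xi(t+1)&=\cA\hat\xi(t)+\cB u(t)+\cL e(t).
\end{split}
\end{equation}
The gains are chosen to make the observer stable, meaning that $F=\cA+\cL\cC$ is Schur. In terms of $F$,
\begin{equation}\label{eq:obsF}
\hat\xi(t+1)=F\hat\xi(t)+\cB u(t)-\cL y(t).
\end{equation}

The next proposition holds however the input is generated.

\begin{proposition}\label{prop:obs}
Let $F$ be Schur and let $u^\circ,y^\circ$ be $N$-periodic. Then there are unique $N$-periodic sequences $x,d$ with
\begin{equation}\label{eq:fit}
\begin{split}
x(t+1)&=Ax(t)+Bu^\circ(t)+\Bd d(t),\\
y^\circ(t)&=Cx(t)+\Cd d(t).
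\end{split}
\end{equation}
If $u(t)-u^\circ(t)\to0$ and $y(t)-y^\circ(t)\to0$, then $e(t)\to0$.
\end{proposition}

\begin{proof}
For any $N$-periodic solution of \eqref{eq:fit}, the vector
\[
\xi(t)=(x(t),d(t),\dots,d(t+N-1))
\]
satisfies $\xi(t+1)=\cA\xi(t)+\cB u^\circ(t)$ and $\cC\xi(t)=y^\circ(t)$. Hence
\begin{equation}\label{eq:fitF}
\xi(t+1)=F\xi(t)+\cB u^\circ(t)-\cL y^\circ(t).
\end{equation}
If $u^\circ$ and $y^\circ$ are zero, then $\xi(t)=F^t\xi(0)$ is periodic and tends to zero, so $x$ and $d$ are zero. Over one period, \eqref{eq:fit} is a system of $N(n_x+n_y)$ linear equations in as many unknowns, and we have just shown that its kernel is trivial. It therefore has exactly one solution for every $u^\circ,y^\circ$.

Take this solution and subtract \eqref{eq:fitF} from \eqref{eq:obsF}. The difference $\hat\xi-\xi$ obeys a recursion with matrix $F$ and forcing $\cB(u-u^\circ)-\cL(y-y^\circ)\to0$. By \eqref{eq:schur} it tends to zero, and so does $e=\cC(\hat\xi-\xi)-(y-y^\circ)$.
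\end{proof}

\section{Periodic Model Predictive Control}\label{sec:mpc}
We next recall the two parts of the controller and record one property of each. The theorem then follows by a direct computation.

\subsection{Target computation}
Given $\bd=(d_0,\dots,d_{N-1})$ and $\br=(r_0,\dots,r_{N-1})$, the targets $(\bar x_k,\bar u_k)_{k=0}^{N-1}$ are the minimum-norm solution of
\begin{equation}\label{eq:target}
\begin{split}
\bar x_{k+1}&=A\bar x_k+B\bar u_k+\Bd d_k,\\
r_k&=H(C\bar x_k+\Cd d_k),\qquad k \bmod N.
\end{split}
\end{equation}
The design condition
\begin{equation}\label{eq:rank}
\operatorname{rank}\begin{bmatrix}A-\lambda I&B\\HC&0\end{bmatrix}=n_x+n_r
\quad\text{whenever }\lambda^N=1
\end{equation}
makes the targets well defined.\footnote{Any data are a sum of terms $(d_k,r_k)=\lambda^k(d,r)$ with $\lambda^N=1$. By \eqref{eq:rank}, each term admits a solution of the form $\lambda^k(\bar x,\bar u)$. Add these solutions and take real parts.} The controller uses the targets for $(\bdhat(t),\br(t))$, denoted by $\bar x_k(t),\bar u_k(t)$.

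Write $X_k(\bd,\br)$ for the $k$th state target. This map is linear, since minimum-norm solutions are given by a pseudoinverse. Shifting the index is a norm-preserving bijection from the solutions of \eqref{eq:target} for $(\bd,\br)$ to those for $(S\bd,S\br)$. Therefore
\begin{equation}\label{eq:shift}
X_0(S\bd,S\br)=X_1(\bd,\br).
\end{equation}

\subsection{MPC formulation}
At time $t$, the controller applies the first input of a solution of the following problem with horizon $T\ge1$:
\begin{equation}\label{eq:mpc}
\begin{split}
\min_{u_0,\dots,u_{T-1}}\ &\sum_{k=0}^{T-1}\big(\|x_k-\bar x_k(t)\|_Q^2+\|u_k-\bar u_k(t)\|_R^2\big)\\
&\quad+\|x_T-\bar x_T(t)\|_P^2\\
\text{s.t.}\quad&x_0=\hat x(t),\\
&x_{k+1}=Ax_k+Bu_k+\Bd\hat d_k(t),\\
&x_{k+1}\in\mathcal X,\quad u_k\in\mathcal U,\quad 0\le k<T.
\end{split}
\end{equation}
Here $Q\succeq0$, $R\succ0$, and $(A,Q)$ is detectable. Under these conditions and controllability of $(A,B)$, the LQR theorem \cite{lancaster} provides a unique $P\succeq0$ solving the Riccati equation
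\begin{gather*}
P=Q+A^\top PA-K^\top WK,\\
W=R+B^\top PB,\qquad K=-W^{-1}B^\top PA,
\end{gather*}
and states that $A+BK$ is Schur. This $P$ is the terminal weight.

We call the constraints \emph{inactive} at time $t$ if the solution remains optimal when $\mathcal X$ and $\mathcal U$ are removed.\footnote{This includes the case where the optimal states and inputs lie in the interiors of $\mathcal X$ and $\mathcal U$, since a local minimizer of a convex quadratic is global.} The input is then the usual LQR feedback. Indeed, $a_k=x_k-\bar x_k(t)$ and $b_k=u_k-\bar u_k(t)$ obey $a_{k+1}=Aa_k+Bb_k$, so completing squares with the Riccati equation turns the cost into $\|a_0\|_P^2+\sum_{k<T}\|b_k-Ka_k\|_W^2$. As $W\succ0$, the minimizer has $b_k=Ka_k$, and
\begin{equation}\label{eq:lqr}
u(t)=\bar u_0(t)+K\big(\hat x(t)-\bar x_0(t)\big).
\end{equation}

\subsection{Convergence analysis}
We can now prove the main theorem of \cite{pabon}.

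\begin{theorem}[{\cite[Thm.~1]{pabon}}]\label{thm:main}
Let the plant be controlled by \eqref{eq:obs}, \eqref{eq:target}, and \eqref{eq:mpc}, designed as above. Suppose that
\begin{enumerate}
\item[(i)] problem \eqref{eq:mpc} is feasible at all times, and its constraints are inactive from some time $j$ onward;
\item[(ii)] there are $N$-periodic $u^\circ,y^\circ$ with $u(t)-u^\circ(t)\to0$ and $y(t)-y^\circ(t)\to0$.
\end{enumerate}
Then $\|z(t)-r(t)\|\to0$.
\end{theorem}

\begin{proof}
Define the matrix $G$ by $Ge=X_0(L_de,0)$. Since $\bdhat(t+1)=S\bdhat(t)+L_de(t)$ and $\br(t+1)=S\br(t)$, linearity and \eqref{eq:shift} give $\bar x_0(t+1)=\bar x_1(t)+Ge(t)$. By \eqref{eq:obs} and \eqref{eq:target}, the estimate and the target thus satisfy
\begin{align*}
\hat x(t+1)&=A\hat x(t)+Bu(t)+\Bd\hat d_0(t)+L_xe(t),\\
\bar x_0(t+1)&=A\bar x_0(t)+B\bar u_0(t)+\Bd\hat d_0(t)+Ge(t),\\[1mm]
z(t)&=H\big(C\hat x(t)+\Cd\hat d_0(t)\big)-He(t),\\
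r(t)&=H\big(C\bar x_0(t)+\Cd\hat d_0(t)\big).
\end{align*}
Put $\delta=\hat x-\bar x_0$, subtract in pairs, and use \eqref{eq:lqr}. For $t\ge j$,
\begin{equation}\label{eq:filter}
\begin{split}
\delta(t+1)&=(A+BK)\delta(t)+(L_x-G)e(t),\\
z(t)-r(t)&=HC\delta(t)-He(t).
\end{split}
\end{equation}
By (ii) and Prop.~\ref{prop:obs}, $e(t)\to0$. Since $A+BK$ is Schur, $\delta(t)\to0$ by \eqref{eq:schur}, and hence $z(t)-r(t)\to0$.
\end{proof}

\begin{remark}\label{rem:shift}
The proof in \cite{pabon} uses the shift property of the targets implicitly, when it applies \eqref{eq:lqr} in every block of a lifted equation. The property is automatic if \eqref{eq:target} has only one solution. Otherwise it depends on the selection rule. The appendix shows that the theorem can fail if the minimum-norm solution is replaced by an arbitrary one.
\end{remark}

\section{Error Bound without Periodic Convergence}\label{sec:bound}
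Identity \eqref{eq:filter} does not depend on hypothesis (ii), so any bound on the innovation yields a bound on the tracking error. We measure the failure of periodicity by
\[
\eta(t)=\big\|\big(u(t+N)-u(t),\ y(t+N)-y(t)\big)\big\| .
\]

\begin{theorem}\label{thm:bound}
For the design in Thm.~\ref{thm:main} there is a constant $\gamma>0$, independent of the plant, the values of the reference, and the initial conditions, such that every closed-loop trajectory satisfying (i) obeys
\[
\limsup\|z(t)-r(t)\|\le\gamma\limsup\eta(t).
\]
\end{theorem}

\begin{proof}
For each $t$, extend the values of $(u,y)$ at times $t,\dots,t+N-1$ periodically. Let $\xi^t$ be the trajectory that the proof of Prop.~\ref{prop:obs} assigns to this extension. The extensions for $t$ and $t+1$ differ only at times congruent to $t$ modulo $N$, and there by a vector of norm $\eta(t)$. The solution of \eqref{eq:fit} is a fixed linear function of its data, so
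\[
w(t)=\xi^t(t+1)-\xi^{t+1}(t+1)
\]
satisfies $\|w(t)\|\le c\,\eta(t)$, with $c$ depending only on the design. Put $\varepsilon(t)=\hat\xi(t)-\xi^t(t)$. The $t$th extension agrees with $(u,y)$ at time $t$, so \eqref{eq:obsF}--\eqref{eq:fitF} give
\[
\varepsilon(t+1)=F\varepsilon(t)+w(t),\qquad e(t)=\cC\varepsilon(t).
\]
Applying \eqref{eq:schur} to this recursion and then to \eqref{eq:filter} proves the claim for any positive
\[
\gamma\ge c\,c_F\|\cC\|\big(\|H\|+c_{A+BK}\|HC\|\,\|L_x-G\|\big).\qedhere
\]
\end{proof}

In particular, Thm.~\ref{thm:main} remains true if asymptotic periodicity is understood in the weaker sense $\eta(t)\to0$, which does not require a limiting trajectory.

\section{Conclusion}\label{sec:conclusion}
For a $\Pi$-MPC loop with a linear model that stays feasible and has eventually inactive constraints, the tracking guarantee rests on two facts:
\begin{itemize}
\item observer stability forces the disturbance model to fit every $N$-periodic input and output, and
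\item the tracking error is a stable filter of the innovation.
\end{itemize}
Together they give zero asymptotic error when the loop becomes $N$-periodic, and an error bound otherwise. As in \cite{pabon}, whether the loop becomes periodic for a given plant is a separate question.

\section*{Appendix}
\textit{Example for Remark~\ref{rem:shift}.} This example is not needed for the proofs above. Take $N=2$, $T=1$, $r=0$, $\mathcal X=\mathcal U=[-2,2]^2$, and
\begin{gather*}
A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad H=\begin{bmatrix}1&0\end{bmatrix},\quad L_d=\begin{bmatrix}0\\-I_2\end{bmatrix},\\
B=C=\Cd=Q=R=I_2,\qquad \Bd=L_x=0 .
\end{gather*}
Then $F$ is nilpotent, \eqref{eq:rank} holds, $P=\operatorname{diag}(1,3/2)$, and $K=-A/2$. Let the plant be the undisturbed model, and start both plant and observer at zero. Then $e(t)=0$ and $\bdhat(t)=0$ at all times. The targets
\[
\bar x_0=(0,1),\quad \bar x_1=(0,0),\quad \bar u_0=(-1,0),\quad \bar u_1=(0,1)
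\]
solve \eqref{eq:target} but do not have minimum norm. If they are used at every step, \eqref{eq:lqr} gives $u(t)=y(t+1)=(-1/2,0)$ for all $t\ge0$. Hypotheses (i) and (ii) hold, yet $z(t)-r(t)=-1/2$ for all $t\ge1$.

\end{document}
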